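# ISOSPECTRAL AND HOMOGENEOUS METRIC PROJECTIONS ON HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $K$ be a proper closed convex subset of a real Hilbert space, with metric projection of class $C^1$ off $K$. If the tangential spectrum of the differential depends only on the distance $t$ to $K$, then either $K$ is a half-space or a tube about an affine subspace, or this spectrum is a whole interval $[r/(r+t),1]$. The second case occurs exactly in infinite dimensions. Without any smoothness assumption, a proper closed convex set is shown to be an orthogonal projection of a homogeneous one, in a possibly nonseparable space, if and only if it is a tube or any two of its outer normals have nonnegative inner product.

**Introduction.** Let $K$ be a proper closed convex subset of a real Hilbert space $X$, with metric projection $P_K$ and distance function $d_K$. Holmes [11] proved that $P_K$ is of class $C^p$ off $K$ when $K$ is a body with $C^{p+1}$ boundary. He then found the points at which $DP_K(x)$ is scalar on the tangent space, that is, has a single number for its tangential spectrum. Later work has concentrated on the passage between smoothness of $K$ and smoothness of $P_K$ [7], [3], [13]. Here we ask a different question: *for which $K$ does $P_K$ look the same at all points at a given distance from $K$?*

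The obvious examples are the half-spaces and the *tubes* $E+rB$, where $E$ is a proper closed affine subspace, $B$ is the closed unit ball and $r\ge0$. We call these sets *classical*. In finite dimensions the theorem of Levi-Civita and Segre on isoparametric hypersurfaces [14] leads to nothing else. The infinite dimensional theory of Terng [16], developed in [10] and [9], assumes a Fredholm condition which makes the shape operators compact. It therefore excludes even the unit sphere. We assume no compactness, and we answer the question in two senses.

In the first sense, $P_K$ is $C^1$ off $K$ and the tangential spectrum of $DP_K(x)$ depends only on $d_K(x)$. We prove that exactly one new kind of spectrum appears: if $K$ is not classical, the spectrum is $[r/(r+d_K(x)),1]$ for some $r\geq 0$. Such sets exist in every infinite dimensional space, even with analytic boundary. In dimension at least $2^{\aleph_0}$ their shape operators can all be orthogonally equivalent.

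In the second sense, the rigid motions preserving $K$ act transitively on each level set of $d_K$ outside $K$. We prove that if such a $K$ is not classical, then any two of its outer normals have nonnegative inner product, and $P_K$ is nowhere Fréchet differentiable off $K$. The condition on normals is the only restriction on the orthogonal projections of such sets: every set satisfying it is the projection of a homogeneous set in some larger, possibly nonseparable, space.

After a preliminary section, §2 gives the main tool for the first question. It is a Hilbert space version, for convex sets, of the principal curvature theorem of Smyth and Xavier [15]. The idea of passing to a parallel hypersurface inside a spectral gap is theirs; their finite dimensional arguments are replaced by a variational estimate. The two questions are answered in §§3 and 4, and the Appendix contains an explicit homogeneous body.

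Two separable variants are not settled here. We do not know whether a nonclassical set in $\ell_2$ can be exactly homogeneous, or can have a $C^1$ projection whose differentials along a level set are all orthogonally equivalent.

**1. Preliminaries.** All convex sets are nonempty and closed, and $K\ne X$. When spectra are discussed we assume $\dim X\ge2$. We write $P=P_K$ and $d=d_K$, and $B(c,r)$ is a closed ball. Put
$$h(u)=\sup_{z\in K}\langle u,z\rangle,\qquad w(u)=h(u)+h(-u).$$
A *slab* is a tube about a hyperplane. A *shadow* of $K$ is its orthogonal projection on a closed affine subspace.

A *normal pair* $(y,n)$ consists of a point $y\in K$ and a unit vector $n$, called a *normal*, with $\langle n,y\rangle=h(n)$. Each $x\notin K$ is uniquely of the form $y+tn$ with $t>0$ and $(y,n)$ a normal pair. Here $y=Px$ and $t=d(x)$, and we write $n=n(x)$. Through $x=y+n$ we identify the normal pairs with the points of $M=\{d=1\}$.

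We use the standard facts that $\nabla(d^2/2)=I-P$, that $d$ is $C^1$ off $K$ with gradient $n(x)$, and that
$$\|Pa-Pb\|^2\le\langle Pa-Pb,a-b\rangle, \tag{1.1}$$
$$K=\{z:\ \langle n,z-y\rangle\le0\text{ for every normal pair }(y,n)\}. \tag{1.2}$$

Let $N$ be the closure of the convex cone $\{h<\infty\}$. The normals are dense in the unit sphere of $N$. Indeed, if $0\in K$, $\|u\|=1$ and $h(u)<\infty$, then $\|P(tu)\|^2\le\langle tu,P(tu)\rangle\le th(u)$, so $n(tu)\to u$ as $t\to\infty$. By (1.2), the recession cone of $K$ is the polar of $N$. Since $w$ is lower semicontinuous, we obtain:

(1.3) *If $w(n)\le a<\infty$ for every normal $n$, then $w(u)\le a$ for every unit vector $u\in N$. In this case $N$ is a subspace and $K=K_0+N^\perp$, where $K_0=K\cap N$ is bounded.*

We also note that $M$ is connected unless $K$ is a slab. Take $0\in K$ and let $R$ be the recession cone. Radial projection maps $X\setminus R$ continuously onto $M$. If $R$ is a hyperplane, $K$ is a slab. If $R$ is a subspace of larger codimension, $X\setminus R$ is connected. Otherwise there is $v\in R$ with $-v\notin R$, and $X\setminus R$ is star-shaped about $-v$.

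Call $K$ *regular* if $P$ is of class $C^1$ on $X\setminus K$. Then $DP(x)$ is selfadjoint, lies between $0$ and $I$, and annihilates $n(x)$. Let $\Delta(x)$ be its restriction to the tangent space $T_x=n(x)^\perp$, and let $\sigma(x)$ be the spectrum of $\Delta(x)$. Differentiating $P(y+tn)=y$ along $M$ gives
$$\Delta(y+tn)=\Delta\,(\Delta+t(I-\Delta))^{-1},\qquad \Delta=\Delta(y+n).$$
Hence each normal pair has a closed set of *radii* $\mathcal R(y,n)\subset[0,\infty]$ such that
$$\sigma(y+tn)=\{\rho/(\rho+t):\ \rho\in\mathcal R(y,n)\}\qquad(t>0), \tag{1.4}$$
where $\rho=\infty$ contributes the value $1$. For a body with $C^2$ boundary, the radii are the reciprocals of the spectral values of the shape operator. Classical sets have radii $\{r\}$, $\{r,\infty\}$ or $\{\infty\}$.

**Lemma 1.** *Let $K$ be regular, let $(y,n)$ be a normal pair, and put $L=B(y-\rho n,\rho)$ with $\rho>0$. If $d\le d_L$ near $y+n$, then $\mathcal R(y,n)\subset[\rho,\infty]$. If $d\ge d_L$ near $y+n$, then $\mathcal R(y,n)\subset[0,\rho]$.*

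**Proof.** The function $(d_L^2-d^2)/2$ has a local extremum at $y+n$. Its Hessian there is $DP-DP_L$, and $DP_L$ is $\rho/(\rho+1)$ times the identity on $n^\perp$. q.e.d.

**Lemma 2.** *Suppose that $r\ge0$ and that $B(y-rn,r)\subset K$ for every normal pair. Put $C=\{z:B(z,r)\subset K\}$.*

(a) *We have $K=C+rB$. Off $K$, $d_C=d+r$ and $P_Cx=Px-rn(x)$.*

(b) *If $C$ has an interior point, then $B(y-r'n,r')\subset K$ for some normal pair and some $r'>r$.*

**Proof.** (a) If $(y,n)$ is a normal pair of $K$, then $(y-rn,n)$ is clearly one of $C$. Conversely, let $(c,u)$ be a normal pair of $C$. Then $u$ is not a recession direction of $C$, hence not of $K$, so $c+tu\notin K$ for some $t>0$. Write
$$c+tu=y+sn=(y-rn)+(s+r)n,$$
where $(y,n)$ is a normal pair of $K$ and $s>0$. Uniqueness gives $(c,u)=(y-rn,n)$. Thus $K$ and $C+rB$ have the same normal pairs, and (a) follows from (1.2).

(b) The points having a nearest point in a given nonempty closed subset of $X$ are dense [5]. Hence some interior point $z$ of $C$ has a nearest point $y$ in the closure of $X\setminus K$. Then $r'=\|z-y\|>r$ and $B(z,r')\subset K$. The body $K$ has a normal $n$ at $y$. It is also normal to this ball, so $z=y-r'n$. q.e.d.

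**Lemma 3.** *Let $C$ be a convex set with empty interior, and let $t>0$. Suppose that*
$$\|P_C(x+v)+P_C(x-v)-2P_Cx\|=o(\|v\|)\qquad(v\to0), \tag{1.5}$$
*uniformly for $x$ in bounded subsets of $\{d_C=t\}$. Then $C$ is an affine subspace.*

**Proof.** Let $(c,n)$ be a normal pair of $C$, let $z\in C$, and put $e=z-c$. By (1.2) it suffices to prove $\langle e,n\rangle\ge0$, for then $C$ is the intersection of its supporting hyperplanes.

Since $C$ has empty interior, it has normal pairs $(c_k,n_k)$ with $c_k\to c+e/2$. The numbers $\langle n_k,c_k-c\rangle$ and $\langle n_k,c_k-z\rangle$ are nonnegative and their sum tends to zero. Thus $\langle n_k,c_k-p\rangle\to0$ for every $p\in[c,z]$. If $P_C(p+m)=p$ for such a $p$, and $q_k=P_C(p+m+tn_k)$, then
$$\|q_k-p\|^2\le\langle m+tn_k,q_k-p\rangle\le t\langle n_k,c_k-p\rangle\to0.$$
Put $x_k=c+tn_k$. For $0<s<1$ we have shown that
$$P_Cx_k\to c,\qquad P_C(x_k+sn)\to c,\qquad P_C(x_k+se)\to c+se.$$
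In particular $d_C(x_k)\to t$, so $x_k$ lies within $o(1)$ of a bounded part of $\{d_C=t\}$. As $P_C$ is nonexpansive, (1.5) gives
$$\limsup_k\|P_C(x_k-sn)-c\|=o(s).$$
Apply (1.1) with $a=x_k+se$ and $b=x_k-sn$. Divide by $s^2$, let $k\to\infty$, and then let $s\to0$. The result is $\|e\|^2\le\langle e,e+n\rangle$, as required. q.e.d.

**2. Gaps in the spectrum.** In this section $K$ is regular, and $\Sigma$ is the closure in $[0,\infty]$ of the union of all the sets $\mathcal R(y,n)$.

**Theorem 1.** *Suppose that the regular set $K$ is not a slab, and let $\rho\in(0,\infty)\setminus\Sigma$.*

(a) *If every radius exceeds $\rho$, then $B(y-\rho n,\rho)\subset K$ for every normal pair.*

(b) *If some radius is less than $\rho$, then $N$ is a subspace and $K=K_0+N^\perp$, where $K_0=K\cap N$. Moreover $K_0\subset B(y-\rho n,\rho)$ for every normal pair with $y\in K_0$.*

*For every regular $K$, the set $\Sigma\setminus\{\infty\}$ is an interval, possibly empty or reduced to a point.*

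Parts (a) and (b) are rolling theorems of Blaschke's type. Both come from the following estimate.

**Lemma 4.** *Let $\rho\in[0,\infty)\setminus\Sigma$, and let $u$ be a unit vector with $h(u)<\infty$. Define $F(y+n)=\langle u,y-\rho n\rangle$ on $M$. There is $\gamma>0$ such that the gradient of $F$ along $M$ satisfies*
$$\|\nabla F(y+n)\|\ge\gamma\,\|u-\langle u,n\rangle n\|. \tag{2.1}$$
*Furthermore,*
$$\sup_M F\le\max\{h(u)-\rho,\ \rho-h(-u)\}. \tag{2.2}$$

**Proof.** Since $F(x)=\langle u,(1+\rho)Px-\rho x\rangle$, we have
$$\nabla F=((1+\rho)\Delta-\rho I)(u-\langle u,n\rangle n).$$
The number $\rho/(1+\rho)$ is at a fixed positive distance from all the spectra $\sigma(x)$, $x\in M$. This proves (2.1).

The function $F$ is bounded above by $h(u)+\rho$. Choose $x_k'\in M$ with $F(x_k')>\sup F-1/k$, and put $\lambda_k=1+\|x_k'\|$. Ekeland's principle [6], applied on the complete metric space $M$, gives points $x_k=y_k+n_k$ with
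$$F(x_k)\ge F(x'_k),\qquad \|x_k-x_k'\|\le\lambda_k,\qquad \|\nabla F(x_k)\|\le 1/(k\lambda_k).$$
Thus $(1+\|x_k\|)\|\nabla F(x_k)\|\to0$, as for a Cerami sequence. By (2.1), after passing to a subsequence, there is a sign $\epsilon$ such that
$$(1+\|y_k\|)\,\|n_k-\epsilon u\|\to0.$$
If $\epsilon=1$, then $\sup F=\lim F(x_k)\le h(u)-\rho$. If $\epsilon=-1$, then for each $z\in K$,
$$\langle u,y_k-z\rangle=\langle u+n_k,y_k-z\rangle+\langle n_k,z-y_k\rangle\le o(1).$$
Hence $\sup F\le\langle u,z\rangle+\rho$. Taking the infimum over $z$ completes the proof. q.e.d.

Observe that the maximum in (2.2) is given by its first term when $w(u)\ge2\rho$, and by its second term when $w(u)\le2\rho$.

**Proof of Theorem 1.** (a) Here $\Sigma\cap[0,\rho]=\emptyset$. Suppose that $w(u)\le2\rho$ for some unit vector $u$, and put $\rho'=w(u)/2$. Apply (2.2), with $\rho'$ in place of $\rho$, to both $u$ and $-u$. It follows that $\langle u,y-\rho'n\rangle$ is constant on $M$. By (2.1) every normal is $\pm u$, and so $K$ is a slab, contrary to hypothesis.

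Thus $w(u)>2\rho$ for every unit vector $u$. Now (2.2) gives $\langle u,y-\rho n\rangle+\rho\le h(u)$ for every such $u$, which is the required inclusion.

(b) The number $\min\sigma(x)$ is the bottom of the spectrum of $DP(x)+n(x)\otimes n(x)$, so it is continuous in $x$. It omits the value $\rho/(1+\rho)$ on the connected set $M$. Hence every normal pair has a radius less than $\rho$.

Fix a normal pair $(y,n)$, put $c=y-\rho n$, and suppose that $w(n)>2\rho$. By lower semicontinuity, $w(u)>2\rho$ for all unit vectors $u$ near $n$. For these, (2.2) gives $\langle u,c\rangle+\rho\le h(u)$. Taking $u=n(x)$ with $x$ near $y+n$, we find
$$d(x)=\langle u,x\rangle-h(u)\le\|x-c\|-\rho.$$
By Lemma 1 all radii at $(y,n)$ are then at least $\rho$, a contradiction.

So $w(n)\le2\rho$ for every normal, and (1.3) applies. For $y,z\in K_0$, a normal $n$ at $y$, and any unit vector $u\in N$, estimate (2.2) now reads
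$$\langle u,y-\rho n\rangle\le\rho-h(-u)\le\rho+\langle u,z\rangle.$$
Therefore $\|y-\rho n-z\|\le\rho$, which proves (b).

In case (b), the finite radii of $K$ are the radii of $K_0$ in $N$, and these are at most $\rho$ by Lemma 1. Hence no $\rho\notin\Sigma$ separates two finite points of $\Sigma$. For a slab, $\Sigma=\{\infty\}$. q.e.d.

**3. Sets with constant spectrum.** Call a regular set *isospectral* if $\sigma(x)$ depends only on $d(x)$. By (1.4), this means that $\mathcal R(y,n)=\Sigma$ for every normal pair.

**Theorem 2.** *An isospectral set $K$ is either classical, or there is $r\in[0,\infty)$ such that*
$$\sigma(x)=\Big[\frac r{r+d(x)},\,1\Big]\qquad\text{for all }x\notin K. \tag{3.1}$$
*In the second case $K$ is unbounded and equals $C+rB$ for a convex set $C$ with empty interior. Moreover, $DP$ then fails to be uniformly continuous on some bounded set at positive distance from $K$. In particular $\dim X=\infty$.*

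**Proof.** If $\Sigma=\{\infty\}$, then $\Delta=I$, so $n(x)=x-Px$ is locally constant on $M$. Hence $K$ is a slab or a half-space.

Assume from now on that $r=\min\Sigma<\infty$, so that $K$ is not a slab. Theorem 1(a) and a passage to the limit show that $B(y-rn,r)\subset K$ for every normal pair; for $r=0$ this is trivial. Let $C$ be as in Lemma 2. Since $r$ is a radius at every normal pair, Lemmas 1 and 2(b) show that $C$ has empty interior.

Suppose first that $\Sigma\ne[r,\infty]$, and choose a finite $\rho>r$ outside $\Sigma$. By Theorem 1(b), $C=C_0+N^\perp$ with $C_0=C\cap N$, and
$$C_0\subset B(y-\rho n,\rho-r)$$
for every normal pair with $y\in K_0$. Suppose that $C_0$ contains two distinct points, with midpoint $m$. By the parallelogram law there is $\varepsilon>0$, independent of the normal pair, such that
$$\|m-(y-\rho n)\|\le\rho-r-\varepsilon.$$
Then $\langle n,m-y\rangle\le-r-\varepsilon$. Since normals lie in $N$, this inequality holds for all normal pairs of $K$. By (1.2), $B(m,r+\varepsilon)\subset K$, so $m$ is interior to $C$, a contradiction. Thus $C_0$ is a point and $K$ is a tube.

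There remains the case $\Sigma=[r,\infty]$, which is (3.1). Then $K$ is not classical. If $K$ were bounded, some point of $X$ would have a farthest point in $K$ [4]. The second part of Lemma 1 would then give a normal pair whose radii are all finite, which is impossible.

Finally, suppose that $DP$ is uniformly continuous on bounded sets at positive distance from $K$. The same is then true of the derivative of $P_C=P-r(I-P)/d$. So (1.5) holds with $t=r+1$. By Lemma 3, $C$ is affine and $K$ is a tube, again a contradiction. q.e.d.

The exceptional case does occur, and in great variety.

**Theorem 3.** (a) *For every infinite dimensional $X$ and every $r\ge0$, there is a convex set $K\subset X$ satisfying (3.1) whose projection is real analytic off $K$. For $r>0$ it is a body with analytic boundary, and every shape operator has spectrum $[0,1/r]$.*

(b) *If $\dim X\ge2^{\aleph_0}$, this set can be chosen so that $\Delta(x)$ and $\Delta(x')$ are orthogonally equivalent whenever $d(x)=d(x')$. For $r>0$ its shape operators are then all orthogonally equivalent.*

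(c) *Every convex body with $C^2$ boundary is a shadow of an isospectral set in a larger Hilbert space.*

**Proof.** Let $X=X_0\oplus X_1$. Let $\phi\ge0$ be a convex $C^2$ function on $X_0$ with $\phi(0)=0$. Let $A$ be an injective selfadjoint operator on $X_1$ with spectrum $[0,\infty)$; for instance, $A$ may be diagonal with the positive rationals as eigenvalues. Put
$$f(\xi,\eta)=\phi(\xi)+\tfrac12\|A^{1/2}\eta\|^2,\qquad E=\{f\le1\},$$
where $f=\infty$ if $\eta$ is outside the domain of $A^{1/2}$. Then $f$ is convex, lower semicontinuous and densely finite.

For $\lambda>0$ and $x=(\xi,\eta)$, the minimizer of $\lambda f+\frac12\|\cdot-x\|^2$ is
$$J(\lambda,x)=\big((I+\lambda\nabla\phi)^{-1}\xi,\ (I+\lambda A)^{-1}\eta\big).$$
Both $J$ and $q=f\circ J$ are of class $C^1$. For $q$, note that $A(I+\lambda A)^{-2}$ is bounded and analytic in $\lambda$. Put $g=(x-J)/\lambda$ and
$$S=D_xJ=(I+\lambda D^2\phi)^{-1}\oplus(I+\lambda A)^{-1},$$
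the Hessian being evaluated at the first component of $J$. Direct differentiation gives
$$\partial_\lambda J=-Sg,\qquad \partial_\lambda q=-\langle Sg,g\rangle.$$

Let $x\notin E$. As $\lambda\to0$ we have $J\to x$, so $\liminf q\ge f(x)>1$. Comparison with the origin gives $q\le\|x\|^2/(2\lambda)$. Hence $q(\lambda,x)=1$ for some $\lambda>0$, and for this $\lambda$ the minimizing property shows that $J=P_Ex$.

Now $g$ is a nonzero multiple of $n=n(x)$, and $S$ is positive and injective, so $\partial_\lambda q<0$. By the implicit function theorem, $E$ is regular, and $DP_E\,v=Sv-\langle\nabla\lambda,v\rangle Sg$. The range of $DP_E$ is orthogonal to $n$, which determines $\nabla\lambda$:
$$DP_E(x)=S-\frac{Sn\otimes Sn}{\langle Sn,n\rangle}. \tag{3.2}$$
The essential spectrum of $S$ is $[0,1]$, and it is unchanged by perturbations of finite rank. Therefore $\Delta_E(x)$ has spectrum $[0,1]$ for every $x\notin E$.

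For (a), take $X_0=\{0\}$, so that all the maps above are analytic, and put $K=E+rB$. Off $K$ we have $d_E=d_K+r$ and
$$\Delta_K=\Delta_E+\frac r{d_E}(I-\Delta_E), \tag{3.3}$$
which gives (3.1). For $r>0$ the boundary of $K$ is the level set $\{d_E=r\}$, whose shape operator is $(I-\Delta_E)/r$.

For (b), let $\kappa=\dim X$. For each Borel probability measure $\mu$ on $(0,\infty)$, take $\kappa$ copies of multiplication by the variable on $L^2(\mu)$, and let $A$ be the direct sum of all these. There are $2^{\aleph_0}$ such measures, so the underlying space has dimension $\kappa$. For every $\lambda$, the operator $S$ is equivalent to the analogous sum $U$ formed from the measures on $(0,1)$.

The vector $n$ lies in a sum $X'$ of countably many of the summands. On $X'^\perp$, the operator (3.2) equals $S$ and is still equivalent to $U$. On the separable space $X'\cap n^\perp$ it does not have the eigenvalue $1$, because $DP_E\le S$ and $I-S$ is injective. It does not have the eigenvalue $0$ there either, because $DP_E\,v=0$ makes $Sv$ a multiple of $Sn$. By the spectral theorem, this part is a countable sum of operators each of which already occurs $\kappa$ times in $U$. Thus $\Delta_E(x)$ is equivalent to $U$ for every $x\notin E$, and (b) follows from (3.3).

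For (c), let $L\subset X_0$ be the body, with $0$ in its interior. Its gauge $\rho_L$ is $C^2$ where it is positive [11, §2]. Take $\phi=((2\rho_L-1)^+)^3$. Then $L$ is the shadow of $E$ on $X_0$. q.e.d.

**4. Homogeneous sets.** We now drop the assumption of regularity. A *motion* of $K$ is a surjective isometry of $X$ which maps $K$ onto itself. Call $K$ *homogeneous* if its motions act transitively on $M$. Call it *almost homogeneous* if one orbit, and hence every orbit, is dense in $M$. Classical sets are homogeneous.

Following the usage for cones [8], call $K$ *obtuse* if $\langle n,n'\rangle\ge0$ for any two normals. Equivalently, $\langle u,v\rangle\geq 0$ for all $u,v\in N$. By (1.2), it is also equivalent that $y-tn\in K$ for every normal pair and every $t\ge0$. Half-spaces are obtuse, and tubes are not.

**Theorem 4.** *Let $K$ be almost homogeneous and not classical. Then*

(a) *$K$ is obtuse;*

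(b) *$P_K$ is Fréchet differentiable at no point of $X\setminus K$.*

**Remark.** Convex bodies whose projections are nowhere Fréchet differentiable outside the body were found by Fitzpatrick and Phelps [7]. Part (b) says that homogeneity forces this behavior in every nonclassical case. The device of spreading a differentiability estimate over a dense orbit is familiar from the study of almost transitive norms; see [2].

**Proof.** (a) Every continuous function on $M$ that is invariant under the motions is constant. In particular
$$\psi(\rho)=d(y-\rho n),\qquad\rho\ge0,$$
does not depend on the normal pair. The function $\psi$ is convex and vanishes at $0$. If it vanishes identically, $K$ is obtuse. Otherwise it vanishes exactly on an interval $[0,\omega]$, and for $\rho>\omega$,
$$0<\psi'(\rho)=-\langle n,n_\rho\rangle,\qquad n_\rho=n(y-\rho n). \tag{4.1}$$
We show that $K$ is then a tube.

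Choose a separable closed subspace $X'$ which meets $X\setminus K$ and satisfies $PX'\subset X'$. It is obtained by closing a countable set under $P$ and rational linear combinations. A Lipschitz map of a separable Hilbert space into itself is Gâteaux differentiable on a dense set [1, Chapter 6]. So $P|X'$ has a Gâteaux derivative $D$ at some point $x=y+tn\in X'\setminus K$. We have $Dn=0$. Also $D$ is symmetric, since on planes the Gâteaux derivative of a Lipschitz gradient is a Fréchet derivative.

Fix $\rho>\omega$. Differentiate the identity $d(Px'-\rho n(x'))=\psi(\rho)$ at $x'=x$, in a direction $v\in X'\cap n^\perp$. This gives
$$\langle n_\rho,(t+\rho)Dv-\rho v\rangle=0.$$
Hence the component of $n_\rho\in X'$ orthogonal to $n$ lies in the kernel of $D-\rho(t+\rho)^{-1}I$. But $D$ has only countably many eigenvalues. So $n_\rho=\pm n$ for all but countably many $\rho>\omega$. By (4.1) and continuity, $\psi'=1$ on $(\omega,\infty)$.

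As $\psi$ is the same for all normal pairs, (4.1) now gives $n_\rho=-n$ and $P(y-\rho n)=y-\omega n$ for every normal pair. Thus $w(n)=\omega$ for every normal. By (1.3), $K=K_0+N^\perp$ with $K_0$ bounded.

Let $c$ be the center of the unique smallest ball of $N$ containing $K_0$. Every motion preserves $c+N^\perp$. Therefore $\langle n,y-c\rangle=h(n)-\langle n,c\rangle$ is an invariant function on $M$, and so it is constant. Every unit vector of $N$ is a normal, by weak compactness of $K_0$. It follows that $K_0$ is a ball of $N$, and $K$ is a tube.

(b) Suppose that $P$ is Fréchet differentiable at $x_0\notin K$. For each $\rho\geq0$, the set of normal pairs with $B(y-\rho n,\rho)\subset K$ is closed and invariant. It is therefore empty or all of $M$. Let $r$ be the supremum of those $\rho$ for which it is all of $M$. If $r=\infty$, then $K$ is a half-space.

Otherwise Lemma 2 applies, and its part (b) shows that $C$ has empty interior. The motions of $K$ preserve $C$, and $P_C=P-r(I-P)/d$ is Fréchet differentiable at $x_0$. So (1.5) holds at $x_0$, and it holds with the same modulus on the orbit of $x_0$. By continuity it holds uniformly on the closure of this orbit, which is the level set $\{d_C=d_C(x_0)\}$. By Lemma 3, $C$ is affine and $K$ is a tube. q.e.d.

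Our next result is a converse to Theorem 4(a).

**Theorem 5.** *For a convex set $L\ne X_0$ in a Hilbert space $X_0$, the following are equivalent:*

(i) *$L$ is a tube or is obtuse;*

(ii) *$L$ is a shadow of a homogeneous convex set in some Hilbert space containing $X_0$;*

(iii) *$L$ is a shadow of an almost homogeneous convex set in some Hilbert space containing $X_0$.*

*If $X_0$ is separable, the space in* (iii) *may be taken separable.*

The construction is an amalgamation in the manner of Fraïssé and Jónsson. Its model is Lusky's theorem that every separable Banach space is $1$-complemented in a separable almost transitive space [12]. What has to be shown here is that obtuse sets can be amalgamated.

We regard Hilbert spaces as affine spaces. Call $(X',K')$ an *extension* of $(X,K)$ if $X$ is a closed affine subspace of $X'$ and $P_{K'}=P_K$ on $X$. If $\pi$ is the orthogonal projection on $X$, this is equivalent to
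$$K\subset K'\quad\text{and}\quad\pi K'\subset K. \tag{4.2}$$
Indeed, (4.2) gives $\|x-z\|\ge\|x-\pi z\|\ge d_K(x)$ for $x\in X$ and $z\in K'$. Conversely, in an extension every normal pair of $K$ is one of $K'$, and (1.2) yields (4.2). In an extension, $K$ is both a section and a shadow of $K'$.

**Lemma 5.** *Let $(X_i,K_i)$, $i\in\mathcal I$, be obtuse extensions of $(X_0,K_0)$. They can be placed in a common obtuse extension $(X,K)$, with their copies of $X_0$ identified.*

**Proof.** Take the origin in $X_0$ and write $X_i=X_0\oplus Y_i$. Put
$$X=X_0\oplus\bigoplus_iY_i,\qquad K=\{x:\ \pi_ix\in K_i\text{ for all }i\in\mathcal I\},$$
where $\pi_i$ is the orthogonal projection on $X_i$. If $z\in K_i$ and $j\ne i$, then $\pi_jz=\pi_0z\in K_0\subset K_j$. So $K_i\subset K$, and (4.2) holds for each $i$.

Let $N_i\subset X_i$ be the cone $N$ belonging to $K_i$. The recession cone of $K$ is the polar of $\bigcup N_i$. Hence the cone $N$ of $K$ is the closed convex cone generated by the $N_i$. Since $K_0\subset K_i$, we have $\pi_0N_i\subset N_0\subset N_i$. For $u\in N_i$ and $v\in N_j$ with $i\ne j$, it follows that
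$$\langle u,v\rangle=\langle\pi_0u,\pi_0v\rangle\ge0.$$
For $i=j$ the inequality $\langle u,v\rangle\geq0$ holds by hypothesis. Thus $K$ is obtuse. q.e.d.

**Proof of Theorem 5.** Clearly (ii) implies (iii). Assume (iii). By Theorem 4, $L$ is a shadow of a tube or of an obtuse set. A closed proper shadow of a tube is a tube. The normals of a shadow are normals of the original set, so a shadow of an obtuse set is obtuse. This proves (i). Since tubes are homogeneous, it remains to construct a homogeneous extension of an obtuse set $L$.

A *partial motion* of $(X,K)$ is a surjective isometry, commuting with $P$, between two closed affine subspaces invariant under $P$. If $K$ is obtuse, the line $y+\mathbb Rn$ of a normal pair is invariant, and $P(y+tn)=y+\min(t,0)n$. So for any two normal pairs, the map
$$y+tn\mapsto y'+tn' \tag{4.3}$$
is a partial motion.

Let $\Theta$ be a set of partial motions of an obtuse $(X,K)$. We claim that there is an obtuse extension in which every $\theta\in\Theta$ extends to a partial motion with domain $X$. For a single $\theta$, apply Lemma 5 to two copies of $(X,K)$, identifying the domain of $\theta$ in the first copy with its range in the second. Regard the second copy as the original. The inclusion of the first copy is then the required extension of $\theta$. For all of $\Theta$, amalgamate the resulting spaces over $(X,K)$.

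Apply the claim once more, to the inverses of the extended maps. We obtain an obtuse extension in which each $\theta$ extends to a partial motion whose domain and range both contain $X$.

Starting from $(X_0,L)$, repeat this step to obtain extensions $(X_\alpha,K_\alpha)$ for $\alpha<\omega_1$. At stage $\alpha$, let $\Theta$ consist of the partial motions carried over from earlier stages, together with all maps (4.3) for $K_\alpha$.

At limit ordinals, complete the union of the spaces, take the closure of the union of the sets, and extend $P$ and the partial motions by continuity. The inequalities
$$\langle x-Px,Px'-Px\rangle\le0,\qquad \langle x-Px,x'-Px'\rangle\ge0$$
pass to the limit. The first shows that $P$ is still the metric projection, and the second that the set is still obtuse.

Let $X=\bigcup X_\alpha$ and $K=\bigcup K_\alpha$. Every sequence in $X$ lies in some $X_\alpha$, so $X$ is complete and $K$ is closed. Any two normal pairs of $K$ occur together at some stage, and the corresponding map (4.3) has been extended to a motion of $K$. Thus $K$ is homogeneous, and $L$ is its shadow by (4.2).

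If $X_0$ is separable, use only the stages $k<\omega$. At stage $k$, add only the maps (4.3) which carry one fixed normal pair of $L$ to the members of a countable dense set of normal pairs of $K_k$. The completed union is separable. The normal pairs of the sets $K_k$ are dense among those of the limit set, so the orbit of the fixed pair is dense. q.e.d.

Sections, unlike shadows, are subject to no restriction at all.

**Corollary.** *Every convex set $L\subset X_0$ is the intersection of a closed affine subspace with a homogeneous convex body in some Hilbert space.*

**Proof.** The set $L'=\{(x,t):d_L(x)\le t\}$ in $X_0\oplus\mathbb R$ is obtuse, since its normals have the form $(u,-s)$ with $\|u\|\le s$. Let $K$ be a homogeneous extension of $L'$. Then $K+B$ is a homogeneous body. Since $d_K=d_{L'}$ on $X_0\oplus\mathbb R$, this body meets $X_0\times\{-1\}$ in $L\times\{-1\}$. q.e.d.

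## APPENDIX

**An explicit homogeneous body.** The following example is patterned on Rolewicz's transitive $L^p$ spaces, described in [2].

**Theorem 6.** *Every nonseparable Hilbert space contains a nonclassical homogeneous convex body with Lipschitz unit normal. In $L^2(\mathbb R)$, the body*
$$K=\{f:\ \|(1+f)^-\|_2\le1\}$$
*is nonclassical and almost homogeneous.*

**Proof.** Write the nonseparable space as $L^2(\Gamma\times[0,1])$, with counting measure on $\Gamma$. Split $\Gamma$ into two uncountable parts, and let $e$ be the indicator of the product of one of them with $[0,1]$. Put
$$C=\{f:\ e+f\ge0\},\qquad K=C+B=\{f:\ \|(e+f)^-\|_2\le1\}.$$
The unit normal of $K$ at a boundary point $f$ is $f-P_Cf=-(e+f)^-$, which is Lipschitz in $f$. The body $K$ is obtuse and has more than one normal, so it is not classical. It suffices to show that the motions of $C$ act transitively on $\partial K$.

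Let $f,f'\in\partial K$, and put $F=e+f$ and $F'=e+f'$. Choose a countable $\Gamma'\subset\Gamma$ which carries $f$ and $f'$, and which contains infinitely many further indices from each part. On $\Gamma'\times[0,1]$ let $W=|F|$ where $F\ne0$, and $W=1$ where $F=0$.

The measure with density $W^2$ is nonatomic and $\sigma$-finite. It gives the sets $\{F>0\}$, $\{F=0\}$ and $\{F<0\}$ the masses $\infty$, $\infty$ and $1$. The same holds for $F'$ and its weight $W'$. By the isomorphism theorem for standard measure spaces, there is an isomorphism $\tau$ from the primed measure space to the unprimed one which respects these three sets. Define
$$Uv=W'\cdot\big((v/W)\circ\tau\big)$$
on $\Gamma'\times[0,1]$, and $Uv=v$ elsewhere. This linear bijection of the measurable functions preserves order and the $L^2$ norm, and $UF=F'$. Hence
$$v\mapsto U(e+v)-e=f'+U(v-f)$$
is a motion of $C$ which carries $f$ to $f'$.

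In $L^2(\mathbb R)$ take $e=1$. The same argument, with no zero sets, shows that the boundary points $f$ with $1+f\ne0$ almost everywhere lie in a single orbit. These points are dense in $\partial K$: the set $\{f=-1\}$ has finite measure, and one may add a small positive constant to $f$ on it. q.e.d.
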